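# Dynamic Disclosure without Timestamps: Last In, First Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** When evidence about an evolving state is undated and the prior is high, good evidence accumulates undisclosed. Kolb and Zhou (2026) construct two equilibria that release it, in random order and oldest first. We ask which order is best. In their model with an absorbing bad state, and for every prior high enough to force delay, we characterize all equilibria by a conservation law. There is a unique last-in, first-out equilibrium outcome, which pools fresh evidence with ever older evidence. Among all equilibria, it reaches permanent transparency first and minimizes the value of silence at every date. Suppose the receiver has quadratic loss and a discount rate in an explicit interval around the sender's. Then last in, first out is her unique best equilibrium outcome. First in, first out, which reveals the date of everything disclosed, is her worst under Kolb and Zhou's support restriction on beliefs. At other discount rates, every equilibrium is weakly worse for her than a hybrid of the two orders.

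## 1 Introduction

A salesperson can sit on a signed deal, and a firm can sit on a favorable test. If the document carries no verifiable date, waiting lets its owner pass off old news as new. The audience anticipates this and knows that a backlog may be building. What it learns from a disclosure then depends on the order in which it expects the backlog to be released.

Kolb and Zhou (2026) model this situation. A sender receives one piece of hard evidence about a hidden Markov state at a random date, and he wants the receiver to believe that the state is good. With timestamps, he discloses good evidence at once. Without them, a high prior forces delay. When the bad state is absorbing, Kolb and Zhou construct two equilibria. In the *three-phase* equilibrium, withheld evidence is released at random, regardless of its age. In the *first-in, first-out* (FIFO) equilibrium, the oldest evidence is released first, so the receiver can infer each arrival date. They do not characterize the set of equilibria or rank these two by receiver welfare.

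We ask which orders of release can arise in equilibrium, and which one the receiver should want. Throughout, we keep the absorbing bad state and assume that the prior is high enough to force delay. FIFO is the obvious candidate, because it recovers the missing timestamps. We find that, for a natural range of discount rates, the receiver wants the opposite order.

Our first result describes every perfect Bayesian equilibrium. Define the *impact* of a disclosure as the jump it causes in the receiver's belief, discounted and multiplied by the probability of silence so far. Impact is constant while there is a backlog, and it never rises. Together with a lower bound on impact, these conditions are necessary and sufficient for equilibrium. Under Kolb and Zhou's support restriction on beliefs, there is a single backlog, and a higher impact means that it clears earlier.

Our second result identifies the equilibrium with the highest impact. It follows a *last-in, first-out* (LIFO) rule. The sender is initially silent. He then discloses new evidence as it arrives and releases earlier evidence in reverse order of arrival. Each disclosure is either brand new or stale, and the stale possibility grows older over time. No other equilibrium reaches permanent transparency as early. Under the support restriction, the possible transparency dates fill the interval between those of LIFO and FIFO.

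LIFO also supplies a replacement for the Minimum Principle, which Kolb and Zhou show fails without timestamps. At every date, the present value of remaining silent is weakly lower under LIFO than in any other equilibrium.

Our third result concerns a receiver with quadratic loss. Let $\rho$ be her discount rate, $r$ the sender's, and $\lambda$ the rate at which the good state fails. If $r-\lambda\le\rho\le 2r$, which includes common discounting, LIFO is her unique best equilibrium outcome. Among equilibria satisfying the support restriction, FIFO is her worst exactly when $\rho$ lies in this interval. Outside the interval, her best payoff can be found within a one-parameter family of equilibria that run LIFO first and FIFO afterward.

After discussing related work, we present the model in Section 2 and characterize equilibria in Section 3. Section 4 studies LIFO, Section 5 studies welfare, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

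### Related literature

The model belongs to the literature on verifiable disclosure begun by Grossman (1981) and Milgrom (1981). As in Dye (1985) and Jung and Kwon (1988), the receiver is unsure whether the sender has evidence.

The closest paper is Kolb and Zhou (2026). The model, the delay threshold, the support restriction, and the three-phase and FIFO equilibria are theirs. They show that the backlog must empty at some date in every equilibrium, and that FIFO reaches transparency no earlier than the three-phase equilibrium. Their Section 4.1.1 derives a growth equation for the belief jump in the three-phase equilibrium. Our conservation law is the integrated form of that equation, extended to all equilibria. We also use their observation that types with different arrival dates rank future disclosure dates identically.

The Minimum Principle is due to Acharya, DeMarzo, and Kremer (2011) and Guttman, Kremer, and Skrzypacz (2014). Kremer, Schreiber, and Skrzypacz (2024) obtain a related pessimism property when evidence about an evolving state must be disclosed immediately or never. Our version compares the equilibria of a game in which evidence can be stored. Hart, Kremer, and Perry (2017) and Rappoport (2025) study receiver-optimal equilibria of static evidence games. Here the sender must be kept indifferent across dates, much as he is kept indifferent across messages in Lipnowski and Ravid (2020). Meng (2026) finds gains from pooling nonadjacent dates when a sender makes a single cheap-talk announcement about a future event.

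LIFO pairs ever higher values with ever lower ones. This is the geometry of the left-curtain coupling of Beiglböck and Juillet (2016) and of negative assortative disclosure in Kolotilin, Corrao, and Wolitzky (2025). Here the distribution of posteriors and their timing are determined in equilibrium, and evidence cannot be pooled before it arrives. Hassin (1985) shows that LIFO is efficient in queues for a different reason: it corrects a congestion externality.

## 2 Model

We use the no-timestamps environment of Kolb and Zhou (2026) with an absorbing bad state. Time is continuous. A hidden state $\theta_t\in\{0,1\}$ starts at $1$ with probability $p_0$ and falls permanently to $0$ at rate $\lambda>0$. At a date $\tau$, exponential with rate $\mu$ and independent of the state, the sender privately obtains hard evidence of $\theta_\tau$. He observes nothing else. He chooses a disclosure date $\sigma\in[\tau,\infty]$, possibly at random. Disclosure reveals $\theta_\tau$ but not $\tau$.

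The sender maximizes $\mathbb E\int_0^\infty e^{-rt}\pi_t\,dt$, where $r>0$ and $\pi_t$ is the receiver's belief that $\theta_t=1$. An *equilibrium* is a perfect Bayesian equilibrium. After an off-path disclosure at $t$, the receiver may hold any belief about $\tau\in[0,t]$. An *outcome* is a joint distribution of $(\tau,\theta_\tau,\sigma)$. Uniqueness always refers to outcomes.

Write $R:=r+\lambda$. We maintain the assumption
$$r/R<p_0<1,$$
under which every equilibrium delays some good evidence (Kolb and Zhou, Proposition 3).

**Belief evolution.** Let $G:=\{\theta_\tau=1\}$ be the event that the evidence is good. Good evidence arrives with density $f(t)=\mu p_0e^{-(\lambda+\mu)t}$, and we write $F(t)=\int_0^tf$. Let $N_t:=\Pr(\sigma>t)$. Let $p_t$ be the belief after silence through $t$, and let $q_t\in[e^{-\lambda t},1]$ be the belief just after good evidence is disclosed at $t$. After disclosure, the belief decays at rate $\lambda$.

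The *stock* of undisclosed good evidence is *empty* at $t$ if $\Pr(G,\ \tau\le t<\sigma)=0$. The *transparency date* is the first date from which the stock is always empty, or $\infty$ if there is none. An equilibrium satisfies the *support restriction* if, whenever the stock is empty at some $t>0$, good evidence disclosed after $t$ is believed to have arrived no earlier than $t$. We impose this restriction only where stated.

**Immediate disclosure.** A superscript $I$ denotes the outcome in which good evidence is disclosed immediately and bad evidence never. This is the equilibrium outcome with timestamps. Define
$$c(t):=e^{-rt}N^I_t(1-p^I_t)=e^{-rt}\Big[1-p_0+\frac{\lambda p_0}{\lambda+\mu}\big(1-e^{-(\lambda+\mu)t}\big)\Big].\tag{1}$$
Then $c'(t)=e^{-rt}N^I_t(Rp^I_t-r)$. So $c$ rises from $c(0)=1-p_0$ until the date $\bar t>0$ at which $p^I_{\bar t}=r/R$, and then falls to zero. For $k\in[c(0),c(\bar t)]$, let $T_-(k)\le\bar t\le T_+(k)$ be the solutions of $c(t)=k$. Set $T^F:=T_+(1-p_0)$.

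## 3 The set of equilibria

### 3.1 A conservation law

For intuition, suppose that beliefs are smooth and that a sender with good evidence is indifferent about when to disclose. Indifference and Bayes' rule give
$$\dot q_t=rq_t-Rp_t,\qquad \dot p_t=-\lambda p_t+(q_t-p_t)\dot N_t/N_t.$$
Subtracting shows that $e^{-rt}N_t(q_t-p_t)$ is constant. We call this quantity the *impact* of disclosure at $t$. Faster disclosure widens the gap between $q_t$ and $p_t$ by exactly enough to offset the fall in $N_t$, whatever the ages of the evidence being released.

The theorem extends this observation to arbitrary strategies, including those with gaps and atoms, and provides a converse.

**Theorem 1 (All equilibria).** *An outcome arises in equilibrium if and only if, almost surely, bad evidence is never disclosed and good evidence is eventually disclosed, and there is a nonincreasing function $C:[0,\infty)\to(0,\infty)$ such that*
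$$e^{-r\sigma}N_\sigma(q_\sigma-p_\sigma)=C_\sigma=C_\tau\quad\text{almost surely on }G,\tag{2}$$
$$C_t\ge e^{-rt}N_t(e^{-\lambda t}-p_t)\quad\text{for all }t.\tag{3}$$

We call $C$ the *impact schedule*. By (2), it can fall only when the stock is empty. Condition (3) says that the sender is willing to forgo a disclosure that would be read as having the oldest possible date.

### 3.2 The support restriction

Under the support restriction, a sender who discloses just after the stock empties is believed to have fresh evidence. We show that this prevents a second backlog from forming. The impact during the only backlog must then equal the impact of fresh evidence at its end.

**Proposition 1.** *An outcome arises in an equilibrium satisfying the support restriction if and only if bad evidence is never disclosed and, for some $T\in(\bar t,T^F]$:*

1. *the stock is nonempty on $(0,T)$ and empty on $[T,\infty)$;*
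2. *almost every disclosure made by $T$ has impact $c(T)$.*

*The impact schedule is then $C_t=c(\max\{t,T\})$.*

Since $c$ is decreasing after $\bar t$, higher impact means earlier transparency. The lowest admissible impact is $1-p_0$. FIFO attains it by disclosing good evidence of date $\tau\le T^F$ at
$$\tau+\frac1R\log\frac{c(\tau)}{k},\tag{4}$$
with $k=1-p_0$. The three-phase equilibrium also satisfies the support restriction. We next determine how high the impact can be.

## 4 Last in, first out

### 4.1 Equilibrium characterization

A high impact requires disclosure to be read favorably. Early on, even fresh evidence cannot move the belief by enough, so the sender stays silent. Later, fresh evidence would move the belief by more than is required. That surplus can be used to carry old evidence, and the impact is feasible only if all the old evidence is carried before the surplus disappears. Releasing the newest evidence first keeps the disclosed pool as fresh as possible at every date.

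**Definition 1.** A *LIFO run* consists of dates $0<T_0<T_1$ and a continuous, strictly decreasing function $\ell$ on $[T_0,T_1]$ with $\ell(T_0)=T_0$ and $\ell(T_1)=0$. Nothing is disclosed before $T_0$. At each $t\in[T_0,T_1]$, the sender discloses exactly when he has good evidence that arrived at $t$ or at $\ell(t)$. The run has *level* $k$ if almost every such disclosure has impact $k$. A *LIFO equilibrium* is an equilibrium consisting of a LIFO run followed by immediate disclosure of good evidence.

Let $V_t:=\int_t^\infty e^{-r(s-t)}p_s\,ds$ be the *value of silence*. It is the continuation payoff of a sender with bad evidence. Superscripts $L$ and $F$ refer to LIFO and FIFO.

**Theorem 2 (LIFO).** *There is a unique LIFO equilibrium outcome. Its transparency date $T^L$ lies in $(\bar t,T^F)$, and it is supported by any beliefs after disclosure in its silent phase. Moreover:*

1. *Every other equilibrium outcome has a transparency date strictly later than $T^L$.*
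2. *The transparency dates of equilibria satisfying the support restriction form the interval $[T^L,T^F]$.*
3. *In every equilibrium, $V_t\ge V^L_t$ for all $t$. Under the support restriction, also $V_t\le V^F_t$ for all $t$.*

### 4.2 Equilibrium properties

During the run, a disclosure at $t$ induces the belief
$$q_t=\frac{f(t)+|\dot\ell(t)|\,f(\ell(t))\,e^{-\lambda(t-\ell(t))}}{f(t)+|\dot\ell(t)|\,f(\ell(t))}.$$
This belief equals one at $T_0$, dips below one, and returns to one at $T^L$, just as the oldest evidence is released. LIFO has a silent phase for every prior above $r/R$. The three-phase equilibrium has one only for priors above $(r+\lambda/2)/R$.

Part 1 implies that LIFO reaches transparency strictly before both of Kolb and Zhou's equilibria. Part 3 is a Minimum Principle for undated evidence. It does not hold for the current belief $p_t$: during LIFO's silent phase, FIFO already produces disclosures and so has a lower $p_t$. Later disclosure under LIFO makes up the difference in present value, from every starting date.

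## 5 Receiver welfare

As in Kolb and Zhou (2026, Section 5.1), let the receiver's payoff be $-\mathbb E\int_0^\infty e^{-\rho t}(\pi_t-\theta_t)^2dt$, with $\rho>0$. The sender's ex ante payoff is the same in all equilibria, by iterated expectations. We show in the Appendix that the receiver's gain over no information is $W/(\rho+2\lambda)$, where
$$W=\int_0^\infty C_t^2\,e^{(2r-\rho)t}\,d(1/N_t).\tag{5}$$

To see why revealing dates need not help, compare equilibria that satisfy the support restriction and share FIFO's transparency date. They have the same impact. The measure $d(1/N_t)$ on $[0,T^F]$ also has the same mass in all of them, and gives the same mean to $e^{Rt}$. FIFO produces the most dispersed posteriors. To keep the sender indifferent, it must spread disclosure most widely in time, so it makes $e^{Rt}$ most dispersed. This lowers (5) when $e^{(2r-\rho)t}$ is a concave function of $e^{Rt}$, that is, when
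$$r-\lambda\le\rho\le2r.\tag{6}$$

For other discount rates we use a family that joins the two orders. For $k\in(1-p_0,c(T^L))$, a *hybrid of level $k$* begins with a LIFO run of level $k$ ending at some $T_1\in(T_-(k),T_+(k))$. Good evidence arriving in $(T_1,T_+(k))$ is then released oldest first according to (4), and later good evidence is disclosed immediately. The hybrids of levels $1-p_0$ and $c(T^L)$ are FIFO and LIFO.

**Theorem 3 (Welfare).**

1. *If (6) holds, the receiver strictly prefers LIFO to every other equilibrium outcome.*
2. *FIFO minimizes her payoff among equilibria satisfying the support restriction if and only if (6) holds. It is the unique minimizer if both inequalities are strict.*
3. *For every $k\in[1-p_0,c(T^L)]$, a hybrid of level $k$ exists and is an equilibrium outcome. If (6) fails, every equilibrium gives the receiver weakly less than some hybrid.*

The proof also ranks the two known equilibria. For $p_0\le(r+\lambda/2)/R$, they have the same transparency date (Kolb and Zhou, Proposition 6), which gives the second statement below.

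**Corollary 1.** *If $r-\lambda<\rho<2r$, the receiver strictly prefers LIFO to the three-phase equilibrium, and the three-phase equilibrium to FIFO. If $p_0\le(r+\lambda/2)/R$, then for every $\rho>0$ her three-phase payoff minus her FIFO payoff has the sign of $(2r-\rho)(\rho+\lambda-r)$.*

## 6 Discussion

**The value of timestamps.** Under (6), timestamps are worth at least $(W^I-W^L)/(\rho+2\lambda)$ to the receiver, whichever equilibrium would be played without them. Under the support restriction they are worth at most $(W^I-W^F)/(\rho+2\lambda)$. Both bounds are attained. They do not require LIFO or FIFO to be the most plausible prediction. Both equilibria make behavior depend on a payoff-irrelevant arrival date, which is one reason Kolb and Zhou favor the three-phase equilibrium.

**Discounting.** Part 1 of Theorem 3 needs some restriction on $\rho$. LIFO reveals nothing before $T_0$, whereas FIFO is informative from the start, so a sufficiently impatient receiver prefers FIFO. We do not claim that (6) is necessary for LIFO to be best, and we do not determine the best hybrid when (6) fails. The intermediate hybrids violate the support restriction, since their stock empties and then refills.

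**Modeling assumptions.** We do not identify the worst equilibrium without the support restriction. We also rely on the absorbing bad state, which ensures that only good evidence is ever disclosed. If the bad state can recover, backlogs of good and bad evidence can interact, and our theorems do not cover that case.

## Appendix: Proofs

### A.1 Preliminaries

Let $g(t):=e^{\lambda t}$ and $v:=g(\tau)\mathbf 1_G$. Then $\mathbb E[v\mid\tau]=p_0$, and $g(t)\pi_t$ is the receiver's expectation of $v$ at $t$. Define
$$n_t:=1/N_t,\qquad z_t:=g(t)p_t=\mathbb E[v\mid\sigma>t],\qquad x_t:=g(t)q_t\in[1,g(t)],$$
$$Z_t:=R\int_t^\infty e^{-R(s-t)}z_s\,ds=R\,g(t)V_t.$$
Up to a positive factor, the gain from disclosing good evidence at $t$ rather than never is
$$u(t):=e^{-Rt}(x_t-Z_t),$$
whatever the arrival date.

Bad evidence is never disclosed in equilibrium, since disclosure yields zero and $p_t>0$. Consider any outcome with this property. Because $v\ge1>p_0$ on $G$, the function $z$ is nonincreasing and at most $p_0$. Also $z_t\ge z^I_t$ and $n_t\le n^I_t$, each with equality exactly when the stock is empty. Since $u>0$, good evidence is eventually disclosed in equilibrium.

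From now on we consider only outcomes in which $\sigma<\infty$ exactly on $G$. Then $x_\sigma=\mathbb E[v\mid\sigma]$ on $G$. The right-continuous function $n$ rises from $n_0=1$ to $n_\infty=1/(1-F(\infty))$, and $dn$ has the same null sets as the law of $\sigma$ on $[0,\infty)$.

Put $\psi_t:=N_t(x_t-z_t)$, so that impact equals $e^{-Rt}\psi_t$. Bayes' rule says $d(Nz)=x\,dN$. It implies that $\psi_t=N_{t-}(x_t-z_{t-})$ as well. Also $dN=-N_tN_{t-}\,dn$. Let
$$M_t:=\mathbb E[(g(t)\pi_t)^2]=N_tz_t^2-\int_{(0,t]}x^2\,dN.$$
The product rule gives
$$dz=-\psi\,dn,\qquad dM=\psi^2\,dn.\tag{7}$$
Using $\dot Z=R(Z-z)$, it also gives $d[e^{-Rt}N(z-Z)]=u\,dN$. Integrating this and the first identity in (7) yields
$$e^{-Rt}(z_t-Z_t)=n_t\,\mathbb E[u(\sigma);\,t<\sigma<\infty]=\int_{(t,\infty)}e^{-Rs}\psi_s\,dn_s.\tag{8}$$
Finally, for any number $a$,
$$N_t(a-z_t)=a-p_0+\mathbb E[v-a;\,\sigma\le t].\tag{9}$$

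In particular, $c(t)e^{Rt}=g(t)-p_0-\int_0^t(g(t)-g)\,dF$. This has derivative $\lambda g(t)N^I_t>0$, so (4) is strictly increasing in $\tau$. If evidence of date $\tau$ is disclosed alone, after all older and before all newer good evidence, then $\psi=c(\tau)e^{R\tau}$. Its impact at the date (4) is therefore $k$.

### A.2 Proof of Theorem 1

*Necessity.* Let $U_t:=\sup_{s\ge t}u(s)>0$ and $U_\infty:=0$. Optimality gives $u(\sigma)=U_\sigma=U_\tau$ almost surely on $G$. Define
$$y_t:=Z_t+e^{Rt}U_t,\qquad C_t:=e^{-Rt}N_t(y_t-z_t).$$
By (8),
$$C_t=N_tU_t-\mathbb E[U_\sigma;\,\sigma>t]=\mathbb E[(U_t-U_\sigma)^+].$$
Bad evidence has positive probability and $U_\sigma=0$. Hence $C_t$ is a positive, strictly increasing function of $U_t$, and so is nonincreasing in $t$. Condition (2) follows from $y_\sigma=x_\sigma$, and (3) follows from $y_t\ge x_t\ge1$.

Before proving sufficiency, we normalize the schedule by replacing $C_t$ with $C_{t-}$ and $C_0$ with $C_{0+}$. This preserves (3). It preserves (2) because $\tau$ is almost surely a continuity point of $C$, and $C$ is constant on $[\tau,\sigma]$. We use the normalized schedule below.

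A *block* is a maximal open interval on which $C$ is constant. By (2), $C_\tau\le e^{-r\tau}$ almost surely, so $C$ tends to zero. Thus $b(t):=\max\{s:C_s=C_t\}$ is well defined.

**Lemma 1.** *Suppose (2) holds. Set $y_t:=z_t+C_te^{Rt}n_t$ and $U_t:=e^{-Rt}(y_t-Z_t)$.*

- *(a) $U_t$ is a continuous, strictly increasing function of $C_t$. On each block, $\dot y=R(y-z)>0$ almost everywhere.*
- *(b) The stock is empty at every date outside the blocks.*
- *(c) For every $t$, we have $y_{b(t)}\le g(b(t))$ and $C_t\le c(b(t))$.*

*Proof.* By (8), $U_t=C_t+\int\min\{C_t,C_s\}\,dn_s$. Together with $y=Z+e^{Rt}U$, this proves (a). If the stock is nonempty at $t$, there are $\tau<t<\sigma$ with $C_\tau=C_\sigma$, which proves (b).

For (c), put $T=b(t)$. For almost every $\tau$ there is $\sigma\ge\tau$ with $C_\sigma=C_\tau$ and $y_\sigma=x_\sigma\le g(\sigma)$. If $T>0$, take such pairs with $\tau\uparrow T$. Then $\sigma\in[\tau,T]$, and left continuity of $y$ gives $y_T\le g(T)$. If $T=0$, take $\tau\downarrow0$. Then $C_\sigma\to C_0$ forces $\sigma\to0$, and $y$ is continuous at zero, so the same inequality holds. The stock is empty at $T$ by (b), so $C_T=e^{-RT}N^I_T(y_T-z^I_T)\le c(T)$. ∎

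*Sufficiency.* Assign the belief $x_t=\min\{y_t,g(t)\}$ at every date. It is feasible by (3) and agrees with Bayes' rule by (2). Then $u\le U$, with equality almost surely at $\sigma$ and, by Lemma 1(c), at every date $b(t)$. Since $U$ is nonincreasing and $U_\sigma=U_\tau$, the prescribed disclosures are optimal. At any remaining history with good evidence at date $t$, let the sender disclose at $b(t)$. This plan is optimal and time consistent. ∎

### A.3 Proof of Proposition 1

*Necessity.* Let $U_t=\sup_{s\ge t}u(s)$, which has the same blocks as $C$. Define $\bar u(t):=e^{-Rt}(g(t)-Z_t)\ge u(t)$. Its derivative is $e^{-Rt}(Rz_t-rg(t))$, and $Rz-rg$ is strictly decreasing.

Suppose the stock is empty at $t>0$. The support restriction gives $x_s\ge g(t)$ for $s>t$, so $U_{t+}\ge\bar u(t)$. There is no atom of disclosure at $t$, since an atom would have $x_t<g(t)$ and hence $u(t)<U_t$. Earlier evidence is therefore disclosed at dates $s<t$, where $\bar u(s)\ge u(s)=U_s\ge\bar u(t)$. It follows that $Rz-rg<0$ on $[t,\infty)$. Since $z_t=z^I_t$, we obtain
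$$t>\bar t,\qquad U_t=U_{t+}=\bar u(t)>U_s\quad\text{for all }s>t.$$

Thus no positive date with empty stock lies in a block or begins one, and the stock is nonempty on $(0,\bar t]$. By Lemma 1(b), there is exactly one block $(0,T)$, with $T>\bar t$, and condition 1 holds. The value of $C$ on this block is at least $c(T)$ because $U_T=\bar u(T)$. It is at most $c(T)$ by Lemma 1(c). Finally, (3) at zero gives $c(T)\ge1-p_0$, so $T\le T^F$.

*Sufficiency.* Good evidence arriving after $T$ is disclosed immediately, so $C_t=c(\max\{t,T\})$ satisfies (2). By Lemma 1(a), $y$ increases on $[0,T]$ from $p_0+c(T)\ge1$. It equals $g$ afterward, so (3) holds. The beliefs constructed in Section A.2 treat every disclosure after $T$ as fresh, and so satisfy the support restriction. ∎

### A.4 Proof of Theorem 2

We first construct LIFO runs and then compare them with arbitrary equilibria. These two steps give uniqueness and parts 1 and 2. Two further inequalities give part 3.

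#### A.4.1 Existence of runs

**Lemma 2.** *For some $T^L\in(\bar t,T^F)$ there is a run of level $c(T^L)$ ending at $T^L$. For each $k\in(1-p_0,c(T^L))$ there is a run of level $k$ ending in $(T_-(k),T_+(k))$.*

*Proof.* Extend $f,F,g$ to negative arguments by their formulas. For $T>0$ and $1-p_0\le k\le c(T)$, consider the system
$$\dot y=\frac{Rke^{Rt}}{N},\qquad \dot\ell=-\frac{f(t)\,(g(t)-y)}{f(\ell)\,(y-g(\ell))},\qquad N:=1-F(t)+F(\ell),\tag{10}$$
solved backward from $\ell(T)=0$ and $y(T)=z^I_T+ke^{RT}n^I_T\le g(T)$. It is smooth on the region where $\ell<t$, $y>g(\ell)$ and $N>0$. Call such points *regular*. Define
$$z:=y-ke^{Rt}/N,\qquad h:=e^{-Rt}(g(t)-y),\qquad D:=\int_\ell^t(y-g(s))\,dF(s).$$
At regular points $\dot N<0$, so $z$ is decreasing. Differentiation and the terminal condition give
$$\dot h=e^{-Rt}(Rz-rg),\qquad \dot D=(1-N)\dot y>0,\qquad D=y-p_0-ke^{Rt}.\tag{11}$$
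In particular, $h$ is strictly quasiconcave, and $\dot h(T)$ has the sign of $\bar t-T$.

Call $(k,T)$ *admissible* if $k<c(T)$ or $T>\bar t$. An admissible pair with $D(T)<0$ is assigned type A. For any other admissible pair, the terminal point is regular and $h>0$ just before $T$. Continue backward until the first date $t_0$ at which $D$ or $h$ reaches zero, ignoring a zero of $h$ at $T$ itself.

This date exists. While $D,h>0$, the functions $y$ and $\ell$ are strictly monotone and $0\le\ell<t$, so they have limits. A limit point is regular if $D>0$ there. It is also regular if $h>0$: then $g(\ell)\le y<g(t)$ gives $\ell<t$, and $D\ge0$ gives $y>g(\ell)$. There are three cases at $t_0$:

- *Type A:* $D=0<h$.
- *Type B:* $h=0<D$.
- *A run:* $h=D=0$, which forces $\ell(t_0)=t_0>0$.

In the last case, the equation for $\ell$ says that $y$ is the Bayesian mean of $g(t)$ and $g(\ell)$ among the types disclosing at $t$. Equations (9) and (11) then give $\psi_t=ke^{Rt}$. So we have a run of level $k$ on $[t_0,T]$.

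Type A is open among admissible pairs. This is clear if $D(T)<0$. Otherwise the solution extends regularly to some $s<t_0$ with $D(s)<0<h(s)$. These inequalities persist for nearby pairs, and quasiconcavity keeps $h$ positive on $[s,T)$.

Type B is open as well. Here $\dot h(t_0)>0$, so there is $s<T$ with $h(s)<0$ and $D>0$ on $[s,T]$. This property persists for nearby pairs and implies type B for admissible ones. It also holds at every inadmissible pair, where $h(T)=0$ and $\dot h>0$ just before $T$. Admissible pairs near an inadmissible pair are therefore of type B.

The pair $(1-p_0,T^F)$ is of type A. Otherwise $y(t_0)=g(t_0)$ and $\ell(t_0)>0$, so (11) gives
$$ke^{Rt_0}>g(t_0)-p_0-\int_0^{t_0}(g(t_0)-g)\,dF=c(t_0)e^{Rt_0}.$$
This contradicts $c(t_0)>1-p_0=k$.

Along the path $(c(T),T)$ with $T\in(\bar t,T^F]$, pairs are thus of type B near $\bar t$ and of type A near $T^F$. Let $T^L$ be the supremum of the dates not of type A. By openness, it is of neither type and gives a run.

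For $k\in(1-p_0,c(T^L))$, the path $(k,T)$ with $T\in(T_-(k),T_+(k)]$ starts in type B. It ends in type A because $T_+(k)>T^L$. By connectedness, it too contains a run. ∎

Use hats for the variables of any run of level $k$, and put $\hat y_t:=\hat z_t+ke^{Rt}\hat n_t$. By (7), $\hat y$ is continuously differentiable with derivative $R(\hat y-\hat z)>0$. Bayes' rule and continuity give $g(\ell(t))\le\hat y_t\le g(t)$ on $[T_0,T_1]$, so $\hat y_{T_0}=g(T_0)$. The first identity in (11) then shows that $R\hat z-rg$ is nonnegative at $T_0$, and hence positive before. Therefore
$$\hat y_t=p_0+ke^{Rt}\ge g(t)\quad\text{on }[0,T_0].\tag{12}$$

By Proposition 1, the run ending at $T^L$, followed by immediate disclosure, is an equilibrium outcome. By (12), no belief makes disclosure in the silent phase profitable.

#### A.4.2 Comparison with a run

Fix a run and an arbitrary equilibrium, and let $\Delta:=\hat z-z$. Put $a_s:=g(\ell(s))$, with $\ell(s):=s$ for $s\le T_0$. Then $\hat z_s<a_s\le\hat y_s$ on $[0,T_1]$.

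By date $s$, the run has disclosed exactly the available evidence with $v\ge a_s$, up to a null set. It therefore maximizes the right side of (9) at $a=a_s$. So $N_s(a_s-z_s)\le\hat N_s(a_s-\hat z_s)$, or equivalently
$$\hat n_s\Delta_s\le(a_s-\hat z_s)(n_s-\hat n_s).\tag{13}$$
Equality holds only if the two outcomes have almost surely disclosed the same evidence by $s$.

**Lemma 3.** *Fix a run of level $k$. Suppose an equilibrium has empty stock at some $T>0$ with $C_T\ge k$. Then $T\ge T_1$. If $T=T_1$, the equilibrium coincides with the run through $T_1$. If $C\equiv k$ on $[0,T]$, then $y\le\hat y$ on $[0,T_1]$.*

*Proof.* For almost every disclosure date $s\le T$ we have $\Pr(\sigma\le s)>0$. Hence (9) gives
$$ke^{Rs}\le\psi_s\le N_s(g(s)-z_s)<g(s)-p_0.$$
By (12), nothing is disclosed by $\min\{T,T_0\}$. Since the stock is empty at $T$, we have $T>T_0$, and $\Delta=0$ on $[0,T_0]$.

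Let $P(s):=R\int_0^se^{-Rt}\Delta_t\,dt$ and consider $s\le\min\{T,T_1\}$. By (7), $dn=-dz/(Ce^{Rt})$. Using $C\ge k$ and integrating by parts,
$$k(n_s-\hat n_s)\le\int_{(0,s]}e^{-Rt}\,d\Delta_t=e^{-Rs}\Delta_s+P(s).\tag{14}$$
Combining (13), (14) and $ke^{Rs}\hat n_s=\hat y_s-\hat z_s$ yields
$$(\hat y_s-a_s)\Delta_s\le(a_s-\hat z_s)e^{Rs}P(s).\tag{15}$$

For $s>T_0$, we have $\hat y_s-a_s\ge\hat y_s-g(T_0)>0$ and $R(a_s-\hat z_s)\le d\hat y_s/ds$. So (15) implies that
$$Q(s):=\frac{P(s)}{\hat y_s-g(T_0)}$$
has a nonpositive derivative almost everywhere on $\{Q>0\}$. Right continuity of $\Delta$ gives $P(s)=o(s-T_0)$, while $\hat y$ has positive slope at $T_0$. Hence $Q(T_0+)=0$. It follows that $P\le0$, and then $\Delta\le0$ by (15).

If $T\le T_1$, then $\Delta_T=\hat z_T-z^I_T\ge0$, strictly unless $T=T_1$. Thus $T\ge T_1$.

If $T=T_1$, then $\Delta_{T_1}=0$ and (15) gives $P(T_1)\ge0$. As $\Delta$ is nonpositive and right-continuous, it vanishes on $[0,T_1]$. Then (13) and (14) give $n=\hat n$. So (13) holds with equality at every date, and the outcomes coincide through $T_1$.

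Finally, if $C\equiv k$, then (14) is an equality and $y_s-\hat y_s=e^{Rs}P(s)\le0$. ∎

#### A.4.3 Uniqueness and transparency dates

Consider any LIFO equilibrium with transparency date $T$. By (2), $C$ equals a constant $k$ on $(0,T)$ and equals $c$ after $T$. Monotonicity gives $T\ge\bar t$ and $k\ge c(T)$, and Lemma 1(c) gives $k=c(T)$. Of two such equilibria, the one that ends weakly earlier has the weakly higher level. Applying Lemma 3 with the run of the other shows that they coincide.

Now consider any equilibrium with $C_0\ge c(T^L)$. Lemma 1(c) gives $c(b(0))\ge c(T^L)$, so $0<b(0)\le T^L$. By Lemma 3, $b(0)=T^L$. Hence $C_0=c(T^L)$, and the outcome is LIFO through $T^L$. In addition, every equilibrium has $C_t\le c(b(t))\le c(t)$ for $t\ge\bar t$. Therefore, in every equilibrium,
$$C_t\le C^L_t=c(\max\{t,T^L\})\quad\text{for all }t.\tag{16}$$

If the transparency date is $T<\infty$, then $C=c$ after $T$. Since $c>c(T^L)$ just before $T^L$, (16) forces $T\ge T^L$. If $T=T^L$, then $C_0\ge c(T^L)$ and the outcome is LIFO. This proves part 1.

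For part 2, the bounds follow from part 1 and Proposition 1. Given $T\in(T^L,T^F]$, define
$$m(t):=t+\frac1R\log\frac{C^L_t}{c(T)}\quad\text{on }[0,T].$$
This function is continuous and strictly increasing, exceeds $t$ on $[0,T)$, and fixes $T$. Postpone each LIFO disclosure at $t\le T$ to $m(t)$. Relabeling dates in increasing order preserves $N$, $z$ and $x$, so these disclosures now have impact $c(T)$. The stock is nonempty on $(0,T)$ and empty afterward, so Proposition 1 applies.

#### A.4.4 The value of silence

For $\nu\in(1,n_\infty)$, define
$$t[\nu]:=\inf\{t:n_t\ge\nu\},\qquad C[\nu]:=C_{t[\nu]},\qquad \psi[\nu]:=C[\nu]e^{Rt[\nu]}.$$
An integral against $dn_t$ becomes an integral against $d\nu$ under $t=t[\nu]$. Since $t[\nu]\ge t^I[\nu]$, (16) gives
$$C[\nu]\le c(\max\{t^I[\nu],T^L\})=C^L[\nu].\tag{17}$$
For $j\in\{1,2\}$, define
$$J_j(s):=\int_{(0,s]}C_t^je^{Rt}\,dn_t=-\int_{(0,s]}C_t^{j-1}\,dz_t,$$
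$$A_j(s):=R\int_s^\infty e^{-Rt}J_j(t)\,dt=\int C_t^j\min\{1,e^{R(t-s)}\}\,dn_t.$$

**Lemma 4.** *In every equilibrium, $A_j(s)\le A^L_j(s)$ for all $s\ge0$ and $j\in\{1,2\}$.*

*Proof.* Let $k=c(T^L)$, $\Delta=z^L-z$ and $\Gamma=A_j-A^L_j$. By (16) and integration by parts,
$$J_j(s)-J^L_j(s)\le(C^L_s)^{j-1}\Delta_s-\int_0^s\Delta_t\,d\big[(C^L_t)^{j-1}\big].\tag{18}$$
The schedule $C^L$ is constant until $T^L$. From then on it decreases and $\Delta=z^I-z\le0$. So the right side is nonpositive for $s\ge T^L$, and $\Gamma\le0$ there.

Suppose $s<T^L$ and $J_j(s)>J^L_j(s)$. By (18), $0<J_j(s)-J^L_j(s)\le k^{j-1}\Delta_s$. Inequality (13) and $a_s\le y^L_s$ give $n_s-n^L_s\ge e^{-Rs}\Delta_s/k$. Also $C^L[\nu]=k$ for $\nu\le n_s$, since $n_s\le n^I_{T^L}$. Using (17),
$$\begin{aligned}\Gamma(s)&=e^{-Rs}\big(J_j(s)-J^L_j(s)\big)+\int_{n_s}^{n_\infty}C[\nu]^j\,d\nu-\int_{n^L_s}^{n_\infty}C^L[\nu]^j\,d\nu\\&\le e^{-Rs}k^{j-1}\Delta_s-k^j(n_s-n^L_s)\le0.\end{aligned}$$
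Thus $\Gamma'=-Re^{-Rs}(J_j-J^L_j)\ge0$ almost everywhere on $\{\Gamma>0\}$. Since $\Gamma(T^L)\le0$, that set is empty. ∎

Because $A_1(s)=e^{-Rs}(p_0-Z_s)$, Lemma 4 proves $V\ge V^L$.

For the upper bound, put $\zeta(\nu):=\int_1^\nu\psi[\nu']\,d\nu'$, so that $\zeta(n_t)=p_0-z_t$. For a given probability of disclosure, $z_t$ is largest exactly when the good evidence disclosed is the oldest. So $\zeta\ge\zeta^I$ at every $n_t$. Across a jump of $n$, the function $\zeta$ is affine, while $\zeta^I$ is convex. Hence
$$\zeta\ge\zeta^I,\quad\text{with equality at }n_t\text{ whenever the stock is empty at }t.\tag{19}$$

We use the following form of the majorization inequality of Hardy, Littlewood, and Pólya (1929).

**Lemma 5.** *Let $\psi$ and $\tilde\psi$ map $[\nu_0,\nu_1]$ into a compact subset of $(0,\infty)$, with $\psi$ nondecreasing. Suppose $S(\nu):=\int_{\nu_0}^\nu(\psi-\tilde\psi)$ is nonnegative and $S(\nu_1)=0$. Then $\int\Phi(\psi)\le\int\Phi(\tilde\psi)$ for every convex $\Phi$ on $(0,\infty)$. The inequality is strict if $\Phi$ is strictly convex and the functions differ on a set of positive measure.*

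*Proof.* We have $\int[\Phi(\tilde\psi)-\Phi(\psi)]\ge\int\Phi'(\psi)(\tilde\psi-\psi)=\int S\,d\Phi'(\psi)\ge0$. The first inequality is strict in the stated case. ∎

Take an equilibrium satisfying the support restriction, with transparency date $T$. By Proposition 1, $C[\nu]\ge C^F[\nu]$ everywhere. On $(1,n^I_T)$, $C^F[\nu]$ is constant, and (19) lets us apply Lemma 5 to $\psi$ and $\psi^F=\psi^I$. Beyond $n^I_T$, these two functions agree. The minimum of two numbers is increasing and concave in each, so
$$A_1(s)=\int\min\{C[\nu],e^{-Rs}\psi[\nu]\}\,d\nu\ge\int\min\{C^F[\nu],e^{-Rs}\psi[\nu]\}\,d\nu\ge A^F_1(s).$$
This proves $V\le V^F$ and completes the proof of Theorem 2. ∎

### A.5 Proof of Theorem 3 and Corollary 1

The receiver's expected loss at $t$ is $p_0e^{-\lambda t}-e^{-2\lambda t}M_t$. Formula (5) follows from (7) and Tonelli's theorem. It is finite because $C_t\le e^{-rt}$ for $dn$-almost every $t$.

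Put $\alpha:=2r-\rho$ and $w:=\alpha/R<2$. Condition (6) says $0\le w\le1$, and
$$W=\int C[\nu]^{2-w}\,\psi[\nu]^w\,d\nu.\tag{20}$$

*Part 1.* If $0\le w<1$, direct integration gives
$$e^{\alpha t}=(1-w)\Big[1+\alpha\int_0^\infty e^{\alpha s}\min\{1,e^{R(t-s)}\}\,ds\Big].$$
Consequently,
$$W=(1-w)\Big[A_2(0)+\alpha\int_0^\infty e^{\alpha s}A_2(s)\,ds\Big],$$
and Lemma 4 gives $W\le W^L$.

Equality requires $A_2(0)=A^L_2(0)$, so (17) must be an equality almost everywhere. Then $C_0=c(T^L)$, and the outcome is LIFO through $T^L$ by Section A.4.3. For almost every $\nu>n^I_{T^L}$, we also have $c(t^I[\nu])=C[\nu]\le c(t[\nu])$. This forces $t[\nu]=t^I[\nu]$, so disclosure is immediate after $T^L$ and the outcome is LIFO.

If $w=1$, then $W=J_2(\infty)$, and (18) gives $W\le W^L$. Equality requires $\Delta=0$ on $[T^L,\infty)$. The stock is then empty on that interval, and Theorem 2(1) identifies the outcome as LIFO.

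*Part 2.* Take an equilibrium satisfying the support restriction, with transparency date $T$. If $0\le w\le1$, the integrand in (20) is strictly increasing in $C$ and concave in $\psi$. The argument at the end of Section A.4.4 gives $W\ge W^F$, strictly if $T<T^F$.

If $T=T^F$, then for every $w$,
$$W-W^F=(1-p_0)^{2-w}\int_1^{n^I_{T^F}}\big(\psi[\nu]^w-\psi^I[\nu]^w\big)\,d\nu.$$
If $\psi=\psi^I$ almost everywhere, then $t[\nu]=t^F[\nu]$ and $\zeta=\zeta^I$. The oldest evidence is then disclosed first, at FIFO's dates, so the outcome is FIFO. For any other outcome, Lemma 5 shows that $W-W^F$ has the sign of $w(1-w)$. Such an outcome exists: take LIFO postponed to $T^F$ as in Section A.4.3. This proves part 2.

The three-phase outcome satisfies the support restriction and is neither LIFO nor FIFO, because the sender mixes. Since $R^2w(1-w)=(2r-\rho)(\rho+\lambda-r)$, Corollary 1 follows.

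*Part 3.* Hybrids exist by Lemma 2. Use a superscript $H$ for a hybrid of level $k$, with $T_1:=0$ for FIFO. Its disclosure dates are feasible because $c\ge k$ on $[T_1,T_+(k)]$. The schedule $C^H_t=c(\max\{t,T_+(k)\})$ satisfies (2). It satisfies (3) because $y$ increases from $p_0+k\ge1$. By Theorem 1, the hybrid is an equilibrium outcome. Note that $\zeta^H=\zeta^I$ from $n^I_{T_1}$ onward.

Suppose $w\notin[0,1]$, and take any equilibrium. By (3) and (16), $k:=C_0$ lies in $[1-p_0,c(T^L)]$. We compare the equilibrium with a hybrid of level $k$. We have $C\le k$ everywhere and $C\le c$ after $\bar t$, so $C_t\le C^H_t$. As in (17), this gives $C[\nu]\le C^H[\nu]$.

We claim that $\zeta\ge\zeta^H$, with equality at $n^I_t$ for every date $t$ outside the blocks. If $k=1-p_0$, this follows from (19) and Lemma 1(b). Otherwise $T:=b(0)>0$ by Lemma 1(c), and Lemma 3 gives $T\ge T_1$ and $y\le\hat y$ on $[0,T_1]$. On $[1,n_T]$, the function $\zeta$ is convex, with subgradient $ke^{Rt}$ at $n_t$. Hence, for $t\le T_1$,
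$$\zeta(\hat n_t)\ge p_0-z_t+ke^{Rt}(\hat n_t-n_t)=p_0-y_t+ke^{Rt}\hat n_t\ge p_0-\hat z_t=\zeta^H(\hat n_t).$$
These points cover $[1,n^I_{T_1}]$, and (19) covers the rest. Every positive date outside the blocks is at least $T\ge T_1$ and has empty stock. This proves the claim.

Each block $(s,s')$ corresponds to the interval $(n^I_s,n^I_{s'})$. On it, $C[\nu]$ is constant and $\psi[\nu]$ is nondecreasing. By the claim, Lemma 5 applies there to $\psi$, $\psi^H$ and the convex function $\Phi(\psi)=\psi^w$. Outside these countably many intervals, $\zeta=\zeta^H$, so their derivatives $\psi$ and $\psi^H$ agree almost everywhere. Therefore
$$W\le\int C[\nu]^{2-w}\psi^H[\nu]^w\,d\nu\le\int C^H[\nu]^{2-w}\psi^H[\nu]^w\,d\nu=W^H.\qquad∎$$
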